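# A linear low-noise law for the critical prisoner's dilemma on directed networks of out-degree one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prisoner's dilemma with self-interaction and noisy imitation on directed random networks with one out-link per vertex. The temptation has its critical value $b=3$ and the initial strategies are independent. The pair approximation of Ferreira *et al.* predicts a final density of cooperators of order $e^{-1/T}$ at low noise $T$. We prove that, in the limit of large networks, the true value is $(2\pi/(3\sqrt3)+o(1))\,T$ as $T\to0$, for every initial density in $(0,1)$. The cause is a coarsening regime in which the density decays as the inverse logarithm of time, with an amplitude that we determine exactly. We also show that the approximation is exact to first order in $1/T$ at high noise, and that the linear law sets in at network sizes $e^{(2+o(1))/T}$.

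## 1. Introduction

In the prisoner's dilemma (PD), defection (D) pays more than cooperation (C), although two cooperators do better than two defectors. When agents play with and imitate their neighbors in a network, cooperators can survive by forming clusters [1,2]. Their density depends on the noise in the imitation rule, and most of what is known about this dependence comes from simulations and cluster mean-field approximations [3]. Rigorous results exist under weak selection [4] and, in one dimension, for the question of which strategy wins [5,6]. For directed networks, much of the analytical work concerns fixation probabilities [7,8].

Ferreira, Lipowski, Pedro, Santos and Figueiredo [9] developed a pair approximation for the PD on directed random networks of out-degree $z$. For $z=1$ with self-interaction, they found a single transition at temptation $b=3$ for every noise level $T=1/\beta>0$. At that point they obtained the final density of cooperators as a function of the initial density $\rho_0$:

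$$
\rho_{\rm PA}=\frac{\rho_0\,[\,1+e^{\beta}+e^{\beta}(e^{\beta}-1)\rho_0\,]}{(1+e^{2\beta})\,[\,1+(e^{\beta}-1)\rho_0(1-\rho_0)\,]}. \tag{1}
$$

Their simulations, with $N=10^3$ and $10^4$ vertices, follow (1) at high noise and depart from it at low noise, where $\rho_{\rm PA}\sim e^{-1/T}\rho_0/(1-\rho_0)$.

In this work we determine the size of this departure. For $z=1$, $b=3$ and independent initial strategies, the final density in the limit $N\to\infty$ satisfies

$$
\rho(\infty)=\Big(\frac{2\pi}{3\sqrt3}+o(1)\Big)T\qquad(T\to0), \tag{2}
$$

for every $\rho_0\in(0,1)$. Cooperation thus exceeds the prediction by an exponentially large factor, and to leading order it forgets the initial condition. A nonzero algebraic function of $e^{-1/T}$ behaves like a power of $e^{-1/T}$. Hence no refinement of (1) that remains algebraic in the imitation rates can be correct even up to a constant factor.

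The closest earlier work on the mechanism is by Majumdar, Dean and Grassberger [10,11]. They studied an undirected Ising chain in which domains of one sign cannot disappear, and found a $1/\ln t$ relaxation by simulation and an independent-interval approximation. We are not aware of a proof of such a law. We show that the PD at low noise produces a directed version of their constraint, and for this version we prove the law with its exact amplitude. The amplitude comes from three walkers in a wedge. The continuum form of that calculation appears in Monthus's expansion of Potts persistence exponents [12]. We also use the graphical construction of the voter model [13] and the idea, from the theory of coalescing walks [14,15], of justifying a rate equation by comparing well separated times.

Section 2 defines the model and section 3 develops the tools. Section 4 treats the infinite directed chain, section 5 treats finite random networks, and section 6 contains our conclusions.

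## 2. The model on directed networks

Each agent has one out-neighbor. A cooperator earns $2$ if this neighbor cooperates and $1$ otherwise. A defector earns $b=3$ if the neighbor cooperates and $0$ otherwise. At rate one, each agent attempts to copy its neighbor and succeeds with probability

$$
f(\Delta P)=\frac1{1+e^{-\beta\Delta P}},
$$

where $\Delta P$ is the neighbor's payoff minus its own. Initially the agents cooperate independently with a fixed probability $\rho_0\in(0,1)$.

In the random network of [9], each of $N$ vertices chooses its neighbor uniformly among the others. We first study the *directed chain*, in which agent $i\in\mathbb Z$ has neighbor $i-1$. We write $x_t(i)=1$ for C and $x_t(i)=0$ for D, and set $\rho(t)=\mathbb E\,x_t(0)$. A *domain* is a maximal interval of cooperators.

Time is measured in units of $1/f(-1)=1+e^\beta$ attempts per agent. The resulting rates are listed in Table 1.

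| $x(i-2)\,x(i-1)\,x(i)$ | $\Delta P$ | flip rate of $x(i)$ |
|:-:|:-:|:-:|
| $110$ | $-1$ | $1$ |
| $010$ | $-2$ | $a=f(-2)/f(-1)$ |
| $001$ | $-1$ | $1$ |
| $101$ | $2$ | $\xi=f(2)/f(-1)$ |

*Table 1. Processes and rates at $b=3$. Here $a<1<\xi\le 2e^\beta$, and $\xi\sim e^\beta$ as $T\to0$.*

Throughout, $c$ and $K$ denote positive constants that may change from line to line. They may depend on $\rho_0$ but never on $T$. We put

$$
\kappa=\frac{3\sqrt3}{4\pi}.
$$

## 3. Lineage theory

### 3.1. Lineages and families

Give each site independent Poisson processes of *arrows*, at rate $1$, and *crosses*, at rate $\xi-1$. Mark each arrow independently with probability $1-a$. The following rules reproduce Table 1.

- At an arrow, site $i$ copies site $i-1$. The exception is a marked arrow when the pattern on $i-2,i-1,i$ is $010$. Then nothing changes, and we call the event a *stall*.
- At a cross, site $i$ becomes a defector if that pattern is $101$. We call this a *push*.

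A *merger* at $i$ is a flip of $x(i)$ from $0$ to $1$ while $x(i-1)=x(i+1)=1$.

The *lineage* $\gamma$ of $(i,t)$ is traced backwards in time and steps one site to the left at each arrow it meets. Its position $\gamma(s)$, taken right-continuous in $s$, is the *ancestor* of $(i,t)$ at time $s$. Given an interval $I$ at time $s$, its *family* at a later time is the interval of sites whose ancestors lie in $I$.

**Lemma 1.**

(a) *Forwards along a lineage, the strategy changes only from $1$ to $0$. This happens exactly when a stall or push occurs on the lineage, which we then call killed.*

(b) *If all sites of an interval have the same strategy, the cooperators in its family form an interval, possibly empty, at every later time.*

(c) *Suppose two lineages $\gamma<\gamma'$ lie in different domains at time $s$ and are adjacent at time $u>s$. Then during $(s,u]$ one of them is killed, or a merger occurs at some $(j,v)$ with $\gamma(v)\le j<\gamma'(v)$.*

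*Proof.* Part (a) follows from the rules.

For (b), suppose the family carries a word $0\cdots01\cdots10\cdots0$. An arrow can delete the first symbol, append a $0$ or a copy of the last symbol, or copy a symbol from the left. A push can affect only the leftmost $1$. Each operation preserves the form of the word.

For (c), if neither lineage is killed, the disappearance of the last defector between them is a merger. ∎

The position $\gamma(v)$ depends only on arrows after time $v$, so it is independent of the evolution up to time $v$. We use this repeatedly. In particular, $\rho(t)-\rho(t')$ is the probability that the lineage of $(0,t')$ is killed during $(t,t']$.

The size of a family performs a walk with steps $\pm1$, each at rate one, absorbed at $0$. So does the distance between two lineages, backwards in time. For this walk started at $1$, let $q_u(d)$ be the probability of being at $d\ge1$ at time $u$, and let $Q(u)=\sum_{d\ge1}q_u(d)$. The reflection principle gives $q_u(d)=(d/u)e^{-2u}I_d(2u)$, where $I_d$ is the modified Bessel function. We need the standard consequences

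$$
q_u(d)\le K d\,u^{-3/2},\qquad \sum_d d\,q_u(d)=1,\qquad Q(u)\sim(\pi u)^{-1/2}. \tag{3}
$$

We also use the maximal inequality for the unabsorbed walk $S$ started at $0$:

$$
\mathbb P\Big(\max_{v\le u}|S_v|>y\sqrt u\Big)\le Ke^{-cy^2}\qquad(0\le y\le\sqrt u). \tag{4}
$$

### 3.2. Evolution equations

Square brackets denote the probability of a pattern at time $t$. The density of domains is $n(t)=[10]=[01]$. Table 1 gives the exact equations

$$
-\dot\rho=(1-a)[010]+(\xi-1)[101], \tag{5}
$$

$$
-\dot n=[0010]+\xi[1010]+[1101]+a[0101]. \tag{6}
$$

The two terms in (5) are the rates per site of stalls and pushes. In particular $\rho$ is nonincreasing, so $\rho(\infty)$ exists. The rate per site of mergers is

$$
\mu=[1101]+a[0101]\le\frac{|\dot\rho|}{\xi-1}. \tag{7}
$$

Both $[010]$ and $[101]$ are at most $[010]+[1101]\le-\dot n$. Therefore

$$
\int_t^\infty[010]\le n(t),\qquad\int_t^\infty[101]\le n(t),\qquad 0\le\rho(t)-\rho(\infty)\le\xi\, n(t). \tag{8}
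$$

By Lemma 1, sites in different domains at time $t$ have different ancestors at time $s<t$. These ancestors are cooperators with nonempty families. Translation invariance then gives

$$
n(t)\le\rho(s)\,Q(t-s). \tag{9}
$$

We shall need a weak lower bound that is uniform in $T$.

**Lemma 2.** *For $t\ge1$, $\rho(t)\ge c\,t^{-3/5}$.*

*Proof.* Let $F_t$ be the family of four consecutive sites at time $0$, and suppose that all four initially cooperate. By Lemma 1(b), $F_t$ consists of $g$ defectors, then $\ell$ cooperators, then further defectors. Put $\phi(k)=\max(k-1,0)$ and

$$
\Phi=\sum_{k=g}^{g+\ell-2}\phi(k),
$$

with $\Phi=0$ if $\ell\le1$. Initially $\Phi=1$.

Suppose $\ell\ge2$. A push in the family requires $g\le1$ and costs $\phi(g)=0$. The block of cooperators gains a site on the right at rate one, since it cannot stall. It loses a site on the left at rate one, and the left end of the family advances at rate one. The last two events coincide when $g=0$. In either case the drift of $\Phi$ is

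$$
\phi(g+\ell-1)-\phi(g)+\phi(g-1)-\phi(g+\ell-2),
$$

which is nonnegative by convexity. For $\ell\le1$ the drift is nonnegative because $\Phi=0$. Thus $\Phi$ is a submartingale.

Now drop the assumption on the initial strategies, and let $\ell_t$ count the cooperators in $F_t$. Translation invariance gives $\mathbb E\ell_t=4\rho(t)$. Since $\Phi\le\ell_t|F_t|$,

$$
\rho_0^4\le\mathbb E\big[\ell_t|F_t|\big]\le4t^{3/5}\rho(t)+\mathbb E\big[|F_t|^2;\,|F_t|>t^{3/5}\big].
$$

The last term does not depend on $T$, and tends to zero by (4) and the Cauchy–Schwarz inequality. This proves the bound for large $t$, and monotonicity gives the rest. ∎

### 3.3. Decay of correlations

Crosses are very frequent at low noise. Nevertheless, correlations spread only diffusively, uniformly in $T$. By the *data* we mean the initial strategies, arrows, marks and crosses.

**Lemma 3.** *Let $t,r\ge1$, and let $\Sigma$ be the slanted strip*

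$$
\Sigma=\{(j,u):0\le u\le t,\ |j-(i-t+u)|\le r\sqrt t\}.
$$

*There is an event of probability at least $1-Ke^{-cr}$, determined by the data in $\Sigma$, on which those data determine $x_t(i)$ whatever the data outside $\Sigma$.*

*Proof.* A *shield* for a time window is a triple of lineages $\gamma_1<\gamma_2<\gamma_3$ that stay at mutual distances at least $2$, with the strategy constant on $[\gamma_1,\gamma_3]$ at the start of the window. Its *band* is the moving interval $[\gamma_2,\gamma_3]$.

The band keeps its strategy throughout the window. For defectors this is Lemma 1(a). For cooperators, consider the first killing in the band. It cannot be a stall, because the band contains no isolated cooperator. It cannot be a push at a site $j$, because the pattern $101$ on $j-2,j-1,j$ would lie in $[\gamma_1,\gamma_3]$, contrary to Lemma 1(b).

An update looks only two sites to the left, and sites enter the region between two bands only from the right band. Hence the evolution between two bands is determined by the starting configuration on and between the shields, and by the data there.

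We next produce shields for a window $[u,2u]$. Start seven lineages at time $2u$, with spacing $\lceil\sqrt u\rceil$. Require that they stay at least $2$ apart back to time $u$, all coalesce by time $0$, and remain in a slanted strip of width $20\sqrt u$.

For $u$ above an absolute constant $u_*\ge1$, this event has probability at least $c$. To see this, let each lineage follow its own independent walk until it meets the lineage on its left. Complete coalescence is forced if the first walk ends to the right of all the others, so the invariance principle gives the bound.

On this event, Lemma 1(b) shows that the configuration at time $u$ has at most two interfaces between the outer lineages. One of the triples $(1,2,3)$, $(3,4,5)$, $(5,6,7)$ is therefore a shield.

For an initial window $[0,u]$ with $u\le2u_*$, five consecutive cooperators that receive no arrows provide a shield. This also has probability at least $c$.

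Put $u_k=2^{-k}t$, and let $m\ge0$ be the first index with $u_m<2u_*$. Window $k<m$ is $[u_{k+1},u_k]$, and window $m$ is $[0,u_m]$. On each side of the central line of $\Sigma$, place disjoint slanted lanes of widths $2^{-k/4}r\sqrt t/8$, ordered outwards with increasing $k$.

Lane $k$ has room for $\lfloor cr2^{k/4}\rfloor$ independent attempts at the event just described for window $k$. The probability that some lane has no success is at most

$$
2\sum_{k\ge0}Ke^{-cr2^{k/4}}\le Ke^{-cr}.
$$

If every lane has a success, argue inductively from window $m$ to window $0$. At the end of each window, the data in $\Sigma$ determine the configuration between its two bands. This region contains all the lanes needed later, and finally it contains $(i,t)$. ∎

Sites more than $2r\sqrt t$ apart have disjoint strips. So if boundedly many sites are split into groups at such distances, the groups are independent at time $t$ up to an error $Ke^{-cr}$ in total variation.

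### 3.4. Three walkers in a wedge

Fix a lineage $\gamma$. The processes of arrows at the moving sites $\gamma(v)+k$, $k\in\mathbb Z$, are independent Poisson processes of rate one, because $\gamma(v)$ is determined by later arrows. The process with $k=0$ gives the jumps of $\gamma$.

Consider a family to the left of $\gamma$. Until it dies out or becomes adjacent to $\gamma$, its two ends and $\gamma$ advance independently at rate one. Its size $\ell$ and its distance $d$ from $\gamma$ therefore make the steps

$$
(\ell,d)\to(\ell,d+1),\quad(\ell+1,d-1),\quad(\ell-1,d),
$$

each at rate one. For this walk started at $\ell,d\ge1$, let $h_u(\ell,d)$ be the probability of reaching $d=0$ before $\ell=0$ and within time $u$.

**Lemma 4.** *For all $\ell,d\ge1$ and $u>0$,*

$$
\Big(2\kappa-K\frac\ell d-K\frac d{\sqrt u}\Big)\frac\ell d\le h_u(\ell,d)\le2\kappa\frac\ell d .
$$

*Proof.* Put $\zeta=d+\ell e^{\mathrm i\pi/3}$. The steps become the three cube roots of unity. The angle

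$$
\theta=\arg\zeta=\arctan\frac{\sqrt3\,\ell}{2d+\ell}
$$

equals $0$ when $\ell=0$ and $\pi/3$ when $d=0$. At interior points, the generator $\mathcal L$ of the walk satisfies

$$
\mathcal L\theta=\operatorname{Im}\ln(1+\zeta^{-3})\le0 .
$$

Optional stopping gives $h_u\le3\theta/\pi\le2\kappa\ell/d$.

For the lower bound use $\psi=\operatorname{Im}(\bar\zeta\zeta^{-2})=-|\zeta|^{-1}\sin3\theta$. Expand $\mathcal L\theta$ and $\mathcal L\psi$ in powers of $1/\zeta$. After summation over the three steps, only angles $3k\theta$ remain. Since $|\sin3k\theta|\le k\sin3\theta$,

$$
\mathcal L\theta=\big(-1+O(|\zeta|^{-3})\big)\frac{\sin3\theta}{|\zeta|^3},\qquad
\mathcal L\psi=\big(6+O(|\zeta|^{-1})\big)\frac{\sin3\theta}{|\zeta|^3}.
$$

Thus, outside a fixed disc, $\mathcal L(\theta+A\psi)\ge0$ for every $A\ge1$. Choose $A$ so that $\theta+A\psi\le0$ at the finitely many interior lattice points of that disc. Stop the walk at the boundary of the wedge, on entering the disc, or at time $u$, whichever comes first. The coordinate $\ell$ stays positive until time $u$ with probability at most $\ell Q(u)$, so

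$$
h_u(\ell,d)+\ell Q(u)\ge\frac3\pi(\theta+A\psi)\ge\frac{3\theta}\pi\Big(1-\frac{3A}d\Big).
$$

The bound follows from (3) and the formula for $\theta$. ∎

## 4. The directed chain

**Theorem 1.** *Consider the directed chain with self-interaction, $b=3$ and independent initial strategies of fixed density $\rho_0\in(0,1)$.*

(a) *As $T\to0$ and $t\to\infty$, at any relative speed and with $t=\infty$ allowed,*

$$
\rho(t)=\frac{4\pi/(3\sqrt3)+o(1)}{\ln\min\{t,\,e^{2/T}\}}. \tag{10}
$$

*In particular, (2) holds.*

(b) *For every $T>0$, $\rho(\infty)\ge c\min(T,1)$.*

(c) *As $T\to\infty$, $\rho(\infty)=\rho_{\rm PA}+o(1/T)$.*

The idea behind (a) is as follows. Until times of order $\xi^2$, mergers are rare, so a cooperating lineage is killed when another domain reaches it from behind. By Lemma 4, a cooperator at distance $d$ contributes about $2\kappa/d$ to the probability of this event. Summing up to $d\approx\sqrt t$ suggests

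$$
\frac{\mathrm d\rho}{\mathrm d\ln t}\approx-\kappa\rho^2 .
$$

We prove this relation in an integrated form.

In sections 4.1–4.3, $t$ exceeds a constant independent of $T$, and $o(1)$ refers to $t\to\infty$ uniformly in $T$. We write $\lambda=\ln t$ and $\sigma(u)=u(\ln u)^{30}$. The earlier time $s$ is defined by $\sigma(s)=t$. For a later time $t'$, the *loss* is $\Delta=\rho(t)-\rho(t')$.

Put $d_0=3\lambda^2\sqrt s$. Call an interval $I$ at time $t$ *separated* if its distinct ancestors at time $s$ are more than $d_0$ apart. Applying (3) to adjacent pairs of sites gives

$$
\mathbb P(I\text{ is not separated})\le|I|\sum_{d\le d_0}q_{t-s}(d)\le K\frac{|I|}{\sqrt t}\,\lambda^{-26}. \tag{11}
$$

By Lemma 3, two or three sites at mutual distances above $d_0$ have independent strategies at time $s$, up to an error $Ke^{-c\lambda^2}$.

### 4.1. Upper bound on the loss

**Proposition 1.** *For every $T$, with $t'=\sigma(t)$,*

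$$
\Delta\le(\kappa+o(1))\,\rho(s)^2\ln(t'/t)+\lambda^{-25}\rho(s). \tag{12}
$$

*Proof.* Let $\gamma$ be the lineage of $(0,t')$, and let $i=\gamma(s)$. By (8) and (9), the probability that a stall kills $\gamma$ after time $t$ is at most $K\rho(s)/\sqrt t$.

Let $J$ be the set of sites $j<i$ at time $s$ whose family contains $\gamma(v)-2$ at some time $v\in[t,t']$. If a push kills $\gamma$ after time $t$, then $x_s(i)=x_s(j)=1$ for some $j\in J$. Indeed, by Lemma 1 the two cooperators in the pattern $101$ have distinct cooperating ancestors.

Put $w=(\ln\lambda)^{2/3}$ and $I=[\gamma(t)-w\sqrt t,\gamma(t)]$. Let $\mathcal E$ be the event that:

- the interval $I$ is separated;
- the ancestor at time $s$ of the left end of $I$ is less than $i-\sqrt t$;
- the family of $(-\infty,i-w\sqrt{t'}]$, started at time $s$, does not reach $\gamma-2$ by time $t'$.

By (11) and (4),

$$
\mathbb P(\mathcal E^c)\le Kw\lambda^{-26}+Ke^{-cw^2}=o(\lambda^{-25}).
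$$

On $\mathcal E$, every $j\in J$ with $i-j\le\sqrt t$ is an ancestor of $I$. Hence $i-j>d_0$ for all $j\in J$. The expected number of ancestors of $I$ other than $i$ is at most $|I|Q(t-s)\le Kw$. For $d>\sqrt t$ we have $\mathbb P(i-d\in J)\le h_{t'-s}(1,d-2)$. Lemma 4 therefore gives

$$
\mathbb E\big[|J|;\mathcal E\big]\le Kw+\sum_{\sqrt t<d\le w\sqrt{t'}}\frac{2\kappa}{d-2}=(\kappa+o(1))\ln(t'/t).
$$

The objects $i$, $J$ and $\mathcal E$ are independent of $x_s$. So the probability of a push on $\gamma$ after time $t$ is at most

$$
\rho(s)\,\mathbb P(\mathcal E^c)+\big(\rho(s)^2+Ke^{-c\lambda^2}\big)\,\mathbb E\big[|J|;\mathcal E\big].
$$

By Lemma 2, the contribution of $e^{-c\lambda^2}$ is $o(\lambda^{-25}\rho(s))$. ∎

### 4.2. Cooperators become dilute

**Proposition 2.** *If $t\le\xi^3$, then $\rho(t)\le K(\ln\lambda)/\lambda$.*

*Proof.* We first show that

$$
\Delta\ge c\rho(t)^2-1/t\qquad\text{whenever }t'=\sigma(t)\le\xi^2. \tag{13}
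$$

For $u\in[t'/2,t']$, consider the lineages of $(0,u)$ and $(1,u)$. By (3), their distance at time $t$ exceeds $5\lambda^2\sqrt t$ with probability at least $c/\sqrt{t'}$. Given such positions, apply Lemma 3 to these two sites and a site midway between them. The two lineages lie in different domains at time $t$ with conditional probability at least $\rho(t)^2(1-\rho_0)-Ke^{-c\lambda^2}$.

In that case, Lemma 1(c) requires a killing or a merger. At time $v$ the lineages are distinct with probability $Q(u-v)$, and their expected distance is $1$. Using (7),

$$
\frac{c\rho(t)^2-Ke^{-c\lambda^2}}{\sqrt{t'}}\le2\int_t^uQ(u-v)\,|\dot\rho(v)|\,\mathrm dv+\frac\Delta{\xi-1}.
$$

Integrate over $u\in[t'/2,t']$. Since $t'\le\xi^2$, the right side contributes at most $K\sqrt{t'}\,\Delta$. This proves (13).

Now let $t\le\xi^3$. We may assume $\rho(t)\ge1/\lambda$. At least $c\lambda/\ln\lambda$ successive steps of $\sigma$ fit between $t^{1/3}$ and $t^{2/3}$. By (13), each increases $1/\rho$ by at least a positive constant. ∎

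### 4.3. Lower bound on the loss

**Proposition 3.** *If $t\lambda^{10}\le\xi^2$ and $t'=t\lambda^{1/10}$, then*

$$
\Delta\ge(\kappa-o(1))\,\rho(t)^2\ln(t'/t)-\lambda^{-5/2}. \tag{14}
$$

*Proof.* Let $\gamma$ be the lineage of $(0,t')$, and translate space so that $\gamma(t)=0$. The translated configuration has the law of $x_t$ and is independent of the later arrows. Put $W=\lceil\lambda^{1/10}\sqrt t\rceil$ and $I=[-W,0]$.

*Step 1: three domains are unlikely.* Let $\mathcal F$ be the event that at most two domains of $x_t$ meet $I$. Let $M$ be the number of ancestors of $I$ at time $s$, and let $g_1,\dots,g_{M-1}$ be their successive gaps. Let $\mathcal S$ be the event that $I$ is separated and $\sum_kg_k\le2W$. By (11) and (4), $\mathbb P(\mathcal S^c)\le\lambda^{-25}$.

Hölder's inequality gives $(M-1)^3\le(\sum_kg_k)^2\sum_kg_k^{-2}$. Hence, by (3),

$$
\mathbb E\big[(M-1)^3;\mathcal S\big]\le4W^3\sum_{d_0<d\le2W}\frac{q_{t-s}(d)}{d^2}\le K\lambda^{3/10}\ln\lambda .
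$$

Three domains require three distinct cooperating ancestors. Lemma 3 and Proposition 2 now give

$$
\mathbb P(\mathcal F^c)\le\lambda^{-25}+K\lambda^{3/10}(\ln\lambda)\big(\rho(s)^3+Ke^{-c\lambda^2}\big)\le\lambda^{-13/5}. \tag{15}
$$

*Step 2: counting the domains behind $\gamma$.* Put $r=(\ln\lambda)^2$ and $\ell_0=\lceil3r\sqrt t\rceil$. Call a domain of $x_t$ a *candidate* if it has $\ell+1$ sites and right end $-1-d$, where

$$
1\le\ell\le2\ell_0,\qquad r\ell_0\le d\le\sqrt{t'}/r .
$$

All candidates lie in $[-W/4,0)$. Define

$$
Z=x_t(0)\sum_{\text{candidates}}\frac\ell d .
$$

The candidates are disjoint and have $\ell\le d$, so comparison with a harmonic sum gives $Z\le K\ln\lambda$.

Let $2r\ell_0\le j\le\sqrt{t'}/r$. Suppose that the sites $0,-j,-j-1$ cooperate and the sites $-j\pm\ell_0$ defect. Then $(-j-1,-j)$ is one of the $\ell$ adjacent pairs in a candidate with $d\le j$, so it contributes at least $1/j$ to $Z$. By Lemma 3, this event has probability at least

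$$
\rho(t)\big(\rho(t)-n(t)\big)\big(1-\rho(t)\big)^2-Ke^{-cr}.
$$

Here $n(t)\le K/\sqrt t$ by (9), and $\rho(t)=o(1)$ by Proposition 2. Since $\ln r=o(\ln\lambda)$, summing over $j$ yields

$$
\mathbb EZ\ge\big(\tfrac12-o(1)\big)\rho(t)^2\ln(t'/t)-\lambda^{-3}. \tag{16}
$$

*Step 3: a lone candidate kills $\gamma$.* Fix a configuration in $\mathcal F$ with $Z>0$. It has exactly one candidate $B$, so $Z=\ell/d$. All sites of $I$ to the left of $B$ are defectors.

Let $\mathcal H$ be the event that the family of $B$ reaches $\gamma-1$ by time $t'$, before shrinking to a single site. We have $\ell/d\le2/r$ and $d\le\sqrt{t'}/r$. By Lemma 4, the conditional probability of $\mathcal H$ is

$$
h_{t'-t}(\ell,d)\ge(2\kappa-o(1))Z .
$$

Consider also the following two conditions during $[t,t']$:

- the family of $[-W,-W/2]$ keeps at least two sites and stays within distance $2W$ of $\gamma$;
- no merger occurs within distance $2W$ of $\gamma$.

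By (4) and (7), the unconditional probability that either fails is at most

$$
Ke^{-cW^2/t'}+\frac{KW}{\xi-1}\le\lambda^{-4}.
$$

Suppose both conditions and $\mathcal H$ hold. Until the family of $B$ reaches $\gamma-1$, the two sites immediately to its left are defectors, and it has at least two sites itself. A first killing in it could be neither a push nor a stall. It therefore arrives next to $\gamma$ with all its sites cooperating, and Lemma 1(c) shows that $\gamma$ has been killed. Thus

$$
\Delta\ge(2\kappa-o(1))\,\mathbb E[Z;\mathcal F]-\lambda^{-4}.
$$

Together with (15), (16) and $Z\le K\ln\lambda$, this proves (14). ∎

### 4.4. Low noise

We now prove parts (a) and (b) of Theorem 1. Put $\tau=\min(t,\xi^2)$. Since $\ln\xi=\beta+o(1)$, part (a) says that $1/\rho(t)\sim\kappa\ln\tau$.

*Upper bound on the density.* As $\kappa<1$, we may assume $\rho(t)\ge1/\ln\tau$. Fix $\delta\in(0,1/2)$. Iterate $u\mapsto u'=u(\ln u)^{1/10}$, starting at $\tau^\delta$ and stopping on passing $\tau^{1-\delta}$. Proposition 3 applies at each step, and its last term is $o(\rho(u)^2)$. Hence

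$$
\frac1{\rho(u')}-\frac1{\rho(u)}\ge\frac{\rho(u)-\rho(u')}{\rho(u)^2}\ge(\kappa-o(1))\ln\frac{u'}u .
$$

Summation gives $1/\rho(t)\ge(\kappa-o(1))(1-2\delta)\ln\tau$, and $\delta$ is arbitrary.

*A starting time for the lower bound.* The right side of (12) involves the earlier time $s$, so we must exclude a rapid collapse of the density. We claim that for every large constant $t_*$ there is a constant $U$ such that, for every $T$,

$$
\rho(t_0)\le2\rho(\sigma(t_0))\quad\text{for some }t_0\in[t_*,U]. \tag{17}
$$

Let $v$ maximize $u^{2/3}\rho(u)$ over $[1,U]$. Lemma 2 gives $v^{2/3}\ge cU^{1/15}$, so $v\to\infty$ with $U$, uniformly in $T$. By maximality,

$$
\rho(\sigma^{-1}(v))\le(\ln v)^{20}\rho(v).
$$

If $\rho(v)\le(\ln v)^{-41}$, then (12) shows that $\rho(v)-\rho(\sigma(v))=o(\rho(v))$, and we take $t_0=v$. Otherwise, consider the successive steps of $\sigma$ between $\sqrt v$ and $v$. There are at least $c\ln v/\ln\ln v$ of them, so they cannot all halve the density. This proves (17).

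*Lower bound on the density.* Set $t_{k+1}=\sigma(t_k)$, $\lambda_k=\ln t_k$ and $y_k=1/\rho(t_k)$. For $k\ge1$ with $t_k\le\xi^3$, Propositions 1 and 2 give

$$
\rho(t_k)-\rho(t_{k+1})\le\eta_k\,\rho(t_{k-1}),\qquad\eta_k=K(\ln\lambda_k)^2/\lambda_k .
$$

Choose $t_*$ so that every $\eta_k\le1/4$. Induction from (17) then gives

$$
y_{k+1}\le\frac{y_k}{1-2\eta_k}\le2y_k .
$$

In particular $y_{k+1}/y_k=1+o(1)$ as $k\to\infty$, uniformly in $T$ within this range. Multiplying (12) by $y_ky_{k+1}$, we obtain

$$
y_{k+1}-y_k\le(\kappa+o(1))(\lambda_{k+1}-\lambda_k)+4\lambda_k^{-25}y_k .
$$

Lemma 2 gives $y_1\le K$, and $\sum_k\lambda_k^{-24}\le K$. The discrete Gronwall inequality first yields $y_k\le K\lambda_k$. Substituting this into the last term and summing yields $y_{k+1}\le(\kappa+o(1))\lambda_{k+1}$. Since $\lambda_{k+1}\sim\lambda_k$ and $\rho$ is monotone,

$$
\rho(t)\ge\frac{1-o(1)}{\kappa\ln t}\qquad(t\to\infty,\ t\le\xi^3). \tag{18}
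$$

For the remaining times put $\hat t=\xi^2(\ln\xi)^4$. Equations (8), (9) and (18) give

$$
\rho(\infty)\ge\rho(\hat t)-\frac K{(\ln\xi)^2}\ge\frac{1-o(1)}{2\kappa\ln\xi}.
$$

As $\rho(t)\ge\rho(\infty)$, this completes the proof of (a).

Part (b) follows from (a) when $T$ is small. For all other $T$, the rate $\xi$ is bounded. The maximizer $v$ above satisfies $\rho(v/2)\le2\rho(v)$, so (8) and (9) give

$$
\rho(\infty)\ge\rho(v)\big(1-K\xi/\sqrt v\big).
$$

For a large fixed $U$, this is at least $\rho(U)/2\ge c$. ∎

### 4.5. High noise

As $\beta\to0$, we have $1-a\sim\beta/2$ and $\xi-1\sim3\beta/2$. By (8) and (9), the time integrals of $[010]$ and $[101]$ have uniformly small tails. They therefore converge to their values at $\beta=0$, where there are no stalls or pushes.

At $\beta=0$, let $p(t)$ be the probability that three consecutive sites at time $t$ have distinct initial ancestors. Then

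$$
[010]=\rho_0(1-\rho_0)^2p(t),\qquad[101]=\rho_0^2(1-\rho_0)p(t).
$$

Equation (6) becomes $-\dot n=\rho_0(1-\rho_0)p(t)$. Since $n(0)=\rho_0(1-\rho_0)$ and $n(\infty)=0$, we get $\int_0^\infty p=1$. Integrating (5),

$$
\rho(\infty)=\rho_0-\beta\rho_0(1-\rho_0)\big(\tfrac12+\rho_0\big)+o(\beta).
$$

Formula (1) has the same expansion, which proves (c). ∎

## 5. Random directed networks

Let $\bar\rho_N$ be the final fraction of cooperators on the random network with $N\ge2$ vertices and $z=1$, averaged over networks, initial strategies and dynamics. This is the quantity estimated by the simulations of [9].

**Theorem 2.** *With self-interaction, $b=3$ and independent initial strategies of density $\rho_0\in(0,1)$, for all $N\ge2$ and $T>0$,*

$$
|\bar\rho_N-\rho(\infty)|\le K\,\frac{e^{1/T}(\ln N)^3}{\sqrt N}, \tag{19}
$$

$$
\bar\rho_N\le K\Big(\frac1{\sqrt N}+\sqrt N\,e^{-1/T}\Big). \tag{20}
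$$

*In particular, let $T\to0$ with $T\ln N\to\nu$. If $\nu>2$, then $\bar\rho_N/T\to2\pi/(3\sqrt3)$. If $0<\nu<2$, then $\bar\rho_N$ is exponentially small in $1/T$.*

*Proof.* Follow the out-links from a given vertex. The path visits $V$ distinct vertices and closes a cycle of length $L\le V$. We have

$$
\mathbb P(V\ge k)=\prod_{j=0}^{k-2}\Big(1-\frac j{N-1}\Big),
$$

so $\mathbb EV\le K\sqrt N$. At each step, at most one target closes a cycle of a given length $l$. Hence

$$
\mathbb EL\le K\sqrt N,\qquad\mathbb P(L=l)\le\frac{\mathbb EV}{N-1}\le\frac K{\sqrt N}. \tag{21}
$$

The cycle evolves autonomously and reaches consensus. Every vertex on the path eventually adopts the same strategy. Therefore $\bar\rho_N=\mathbb E\varphi_L$, where $\varphi_L$ is the probability that cooperation fixates on the directed ring of length $L$. For $L\ge4$, equations (5)–(8) also hold on the ring, by rotation invariance.

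Regard the ring as a chain with periodic data. In a slanted strip of width less than $L$, those data have the same law as on the ordinary chain. For large $L$, apply Lemma 3 to two adjacent sites, with

$$
\sqrt t=\frac L{(\ln L)^2},\qquad r=\frac{(\ln L)^2}4 .
$$

The values of $\rho(t)$ and $n(t)$ on the ring then differ from those on the chain by at most $Ke^{-cr}$. Using (8) for both systems and (9) for the chain,

$$
|\varphi_L-\rho(\infty)|\le K\xi\big(t^{-1/2}+e^{-cr}\big)\le K\xi\,\frac{(\ln L)^2}L .
$$

After increasing $K$, the final bound holds for all $L\ge2$. Averaging with (21) proves (19).

For (20) we may assume $T\le1$, so that $\xi-1\ge e^{1/T}/2$. Cooperation can fixate on a ring only if all agents cooperate initially or a merger occurs. For $L\ge4$, the expected number of mergers is at most $L/(\xi-1)$, by (7). Thus

$$
\varphi_L\le\rho_0^L+2Le^{-1/T}.
$$

Averaging with (21), which also bounds $\mathbb P(L\le3)$, proves (20). The last two statements follow from (19), (20) and Theorem 1(a). ∎

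## 6. Concluding remarks

At the critical point of the $z=1$ model, the pair approximation is exact to first order in $1/T$ at high noise, but it is too small by a factor of order $Te^{1/T}$ at low noise. The density decays as $4\pi/(3\sqrt3\ln t)$ until $\ln t\approx2/T$, and this is why the final value is linear in $T$.

The linear law needs networks with about $e^{2/T}$ vertices. For $N=10^4$ the crossover scale $2/\ln N$ is about $0.22$. Simulations of this size should therefore not be expected to display the limiting slope.

The proof of Theorem 1(b) for bounded $\xi$ used only $0\le a\le1\le\xi$. It also covers the chain without self-interaction at its critical point $b=1$, where $a=2f(-1)$ and $\xi=2f(1)<2$. In that model the final density stays bounded away from zero at all noise levels.

Our results concern out-degree one, and we have not bounded the rate of convergence in (2). The three-walker calculation also relies on a domain being unaffected by the domain ahead of it. It does not settle the corresponding problem for the undirected chain of [10,11].
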